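# A short proof of the Mitchell–van de Geer oracle inequalities for model selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mitchell and van de Geer bounded the excess risk of empirical risk minimization over finitely many candidates, for a general margin exponent and for losses with exponential moments or power tails. We give a short, self-contained proof of their theorem. Bernstein's inequality for a single average bounds the excess risk of each candidate in terms of the probability of selecting it. This gives the exponential case, and clipping the losses from one side reduces the power tail case to the same lemma. The constants and the range of moments are at least as good as the original ones.

## 1. Introduction

Suppose that estimators $f_1,\dots,f_p$ have been computed from training data, and that independent observations $Z_1,\dots,Z_n$ have been set aside for choosing among them. Empirical risk minimization picks the estimator with the smallest average loss on these observations. The main theorem of Mitchell and van de Geer [7, Theorem 7.1] compares the excess risk of this choice with that of the best candidate, without assuming bounded losses. This note gives a simpler proof of that theorem. All numbering and comparisons refer to the arXiv version of [7].

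Related oracle inequalities are given in [5, Corollary 8.8] for the hold-out with bounded losses, in [9] for cross-validation, and in [4] under weakened boundedness assumptions. Heavy-tailed envelopes are treated in [2], by means of concentration inequalities for suprema. These results have other hypotheses and conclusions, and we know of no proof of the theorem of [7] apart from its authors' own.

Our argument draws on two existing ideas. The first is to bound the probability that a fixed candidate beats the best one by the Cramér–Chernoff method, as is done for bounded losses in [6] and [10, Section 7]. The second is to measure the cost of a selection by the distribution of the selected index, as in [8] and [3]. From [7] we keep the use of Jensen's inequality for a power of the logarithm, and the idea of cutting the losses at a level that is optimized at the end.

### 1.1. Notation

We condition on the training data throughout. The $Z_i$ need not be identically distributed. Probability, expectation and $L_m$-norms with respect to them are written $\mathbf P$, $\mathbf E$ and $\|\cdot\|_m$. For a function $\gamma$, put

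$$P_n\gamma:=\frac1n\sum_{i=1}^n\gamma(Z_i),\qquad P\gamma:=\mathbf EP_n\gamma,\qquad \gamma^c:=\gamma-P\gamma,\qquad \sigma^2(\gamma):=P|\gamma^c|^2 .$$

Nothing below changes if each $\gamma(Z_i)$ is instead centered at its own mean.

The losses $\gamma_f$ are indexed by a metric space $(\mathbf F,d)$ containing the candidates, and $f_0$ minimizes $P\gamma_f$ over $\mathbf F$. Write $\gamma_j:=\gamma_{f_j}$ and $\mathcal E_j:=P(\gamma_j-\gamma_0)$. Among $1,\dots,p$, let the index $*$ minimize $P\gamma_j$ and let $\hat\jmath$ minimize $P_n\gamma_j$. We set

$$\hat{\mathcal E}:=\mathcal E_{\hat\jmath},\qquad X_j:=\gamma_*^c-\gamma_j^c,\qquad \Gamma:=\max_{1\le j\le p}|X_j|,\qquad \Delta:=\frac{2\log(2p)}n .$$

Then $PX_j=0$, and the inequality $P_n\gamma_{\hat\jmath}\le P_n\gamma_*$ reads

$$P_nX_{\hat\jmath}\ge\hat{\mathcal E}-\mathcal E_* . \tag{1}$$

### 1.2. Goal

We want to turn (1) into moment and tail bounds for $\hat{\mathcal E}$. The proof in [7] does this in three steps:

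- It truncates and recenters the losses.
- It controls a normalized empirical process by a maximal moment inequality (Lemmas 2.1 and 8.1 and Corollary 2.1 there).
- It solves the resulting implicit inequality for $\hat{\mathcal E}$ through two polynomial estimates (Lemmas 8.4 and 8.5 there).

We look instead at one candidate at a time. If candidate $j$ is selected with probability $e^{-u_j}$, then by (1) the single average $P_nX_j$ reaches $\mathcal E_j-\mathcal E_*$ with at least that probability. Bernstein's inequality therefore bounds the number $\mathcal E_j$ in terms of the number $u_j$. All the remaining randomness is in $u_{\hat\jmath}$, and it is controlled by

$$\mathbf Ee^{u_{\hat\jmath}}=\sum_{j:\,u_j<\infty}e^{-u_j}e^{u_j}\le p .$$

Thus no empirical process or maximal inequality is needed. A one-line factorization replaces the two polynomial lemmas. For power tails we clip from above only, which lowers the mean and so makes recentering unnecessary.

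### 1.3. Organization of the paper

Section 2 contains the tail conditions and the form of Bernstein's inequality that we use. Section 3 recalls the margin condition and states the selection lemma. The theorem is stated in Section 4, and Section 5 contains all proofs.

## 2. Bernstein's inequality

The two tail assumptions of [7] are the following.

**Definition 2.1.** *The exponential moment condition holds with constant $K>0$ if*

$$P|X_j|^k\le\frac{k!}2(2K)^{k-2}d^2(f_j,f_*),\qquad k=2,3,\dots,\quad j=1,\dots,p. \tag{2}$$

*The envelope has power tails of order $s>1$, with constant $M>0$, if*

$$P\,1\{\Gamma>y\}\le(M/y)^s,\qquad y>0. \tag{3}$$

We use the classical one-sided Bernstein inequality (see [1, Theorem 2.10]), read as a bound on the level that an average can reach with a given probability. Its standard proof is included for completeness.

**Lemma 2.1.** *(Bernstein's inequality for one average) Suppose that for some $v,K>0$,*

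$$Pg\le0,\qquad Pg^2\le v^2,\qquad Pg_+^k\le\frac{k!}2(2K)^{k-2}v^2\quad(k=3,4,\dots). \tag{4}$$

*If $\mathbf P(P_ng\ge y)\ge e^{-u}$ for some $y\in\mathbf R$ and $u\ge0$, then*

$$y\le v\sqrt{2u/n}+2Ku/n .$$

## 3. Margin behavior

**Definition 3.1.** *The margin condition holds with constants $\kappa\ge1$ and $C>0$ if*

$$\mathcal E_j\ge\big(d(f_j,f_0)/C\big)^{2\kappa},\qquad j=1,\dots,p .$$

Given $\kappa\ge1$ and $\tau>0$, we abbreviate

$$r:=2\kappa,\qquad \alpha:=\frac1{2\kappa-1},\qquad x_j:=\mathcal E_j^{1/r},\qquad b:=(\mathcal E_*\vee\tau)^{1/r}.$$

Note that $r\ge2$ and $0<\alpha\le1$. The margin condition will enter only through its consequence

$$d(f_j,f_0)+d(f_*,f_0)\le C(x_j+b). \tag{5}$$

The next lemma covers any selection rule with a property like (1).

**Lemma 3.1.** *(Selection lemma) Let $D,K>0$, and suppose that each of $g_1,\dots,g_p$ satisfies (4), with $v=D(x_j+b)$ for $g_j$. Let $J$ be a random index such that*

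$$P_ng_J\ge\mathcal E_J-\mathcal E_* . \tag{6}$$

*Put $\psi(z):=D\sqrt z+Kz/b$. Then for all $t>0$,*

$$\mathbf P\big(x_J\ge b+\psi(\Delta+2t/n)^\alpha\big)\le e^{-t},$$

*and for all $1\le m\le(2\kappa-1)(1+\log p)$,*

$$\|x_J\|_m\le b+\psi(\Delta)^\alpha .$$

## 4. General margin & tails

**Theorem 4.1.** *Assume the margin condition with constants $\kappa\ge1$ and $C>0$. Let $\tau>0$ and $1\le m\le(2\kappa-1)(1+\log p)$.*

*(i) Suppose that $d(f_j,f_0)\ge\sigma(\gamma_j-\gamma_0)$ for all $j$, that (3) holds, and that $2\kappa\le m<2s\kappa$. Then*

$$\Big\|\hat{\mathcal E}^{\frac1{2\kappa}}\Big\|_m\le(\mathcal E_*\vee\tau)^{\frac1{2\kappa}}+2^\alpha C^\alpha\Delta^{\alpha/2}+\xi_0\,M^{\frac sm\cdot\frac\alpha{\alpha+\beta}}\,\Delta^{\frac{\alpha\beta}{\alpha+\beta}}\,(\mathcal E_*\vee\tau)^{-\frac1{2\kappa}\cdot\frac{\alpha\beta}{\alpha+\beta}},$$

*where $\beta:=\frac sm-\frac1{2\kappa}>0$ and*

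$$\xi_0:=\left[2^{\frac1{2\kappa}}\Big(\frac m{2s\kappa-m}\Big)^{\frac1m}\right]^{\frac\alpha{\alpha+\beta}}\left[\Big(\frac\beta\alpha\Big)^{\frac\alpha{\alpha+\beta}}+\Big(\frac\alpha\beta\Big)^{\frac\beta{\alpha+\beta}}\right].$$

*(ii) Suppose that (2) holds. Then*

$$\Big\|\hat{\mathcal E}^{\frac1{2\kappa}}\Big\|_m\le(\mathcal E_*\vee\tau)^{\frac1{2\kappa}}+\left(C\sqrt\Delta+\frac{K\Delta}{(\mathcal E_*\vee\tau)^{\frac1{2\kappa}}}\right)^{\alpha}.$$

*If moreover $\mathcal E_*>0$, then for all $t>0$,*

$$\mathbf P\left(\hat{\mathcal E}^{\frac1{2\kappa}}\ge\mathcal E_*^{\frac1{2\kappa}}+\left(C\sqrt{\Delta+2t/n}+\frac{K(\Delta+2t/n)}{\mathcal E_*^{\frac1{2\kappa}}}\right)^{\alpha}\right)\le e^{-t}.$$

### 4.1. The original theorem as a special case

Theorem 7.1 of [7] is stated for $2\kappa\le m<\min(2s\kappa,1+\log p)$, which lies within our range. It involves the constant

$$A(\kappa):=\frac{1+(2\kappa-1)^\alpha}{\kappa^\alpha}\ \ge\ \frac{(2\kappa)^\alpha}{\kappa^\alpha}=2^\alpha>1,$$

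where the first inequality is the subadditivity of $z\mapsto z^\alpha$.

Its part (i) has $A(\kappa)$ in place of our $2^\alpha$, and $\xi(\kappa,s,m)=A(\kappa)^{\beta/(\alpha+\beta)}\xi_0$ in place of our $\xi_0$. Its part (ii) has an extra factor $A(\kappa)$ in front of the remainder term in both bounds. When $\mathcal E_*=0$, its tail bound has an infinite threshold and is void. Hence Theorem 4.1 implies every assertion of that theorem.

**Remark:** The new proof also avoids two problems in the auxiliary results of [7]. First, the proof of Lemma 8.4 there uses finite sums that require $2\kappa$ to be an integer, whereas our argument covers all real $\kappa\ge1$. Second, Lemma 8.2 there bounds $P\,\Gamma^q1\{\Gamma>K\}$ by $\frac q{s-q}M^sK^{q-s}$ for $q<s$. For an exact Pareto tail and $K\ge M$, the true value is the larger $\frac s{s-q}M^sK^{q-s}$. Clipping leaves only the overshoot $(\Gamma-K)_+$, for which the smaller constant is valid; see (9).

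## 5. Proofs

### 5.1. Proof for Section 2

**Proof of Lemma 2.1.** Let $w>0$ and $\lambda:=1/(2K+w)$. Since $e^z\le1+z+z^2/2+\sum_{k\ge3}z_+^k/k!$ for all real $z$, condition (4) gives

$$P(e^{\lambda g}-1)\le\frac{\lambda^2v^2}{2(1-2K\lambda)}=\frac{\lambda v^2}{2w}.$$

By Markov's inequality, independence and the bound $z\le e^{z-1}$,

$$e^{n\lambda y-u}\le\prod_{i=1}^n\mathbf Ee^{\lambda g(Z_i)}\le e^{n\lambda v^2/(2w)} .$$

Thus $y\le v^2/(2w)+wu/n+2Ku/n$. Take the infimum over $w$. $\square$

### 5.2. Proof for Section 3

**Proof of Lemma 3.1.** For each $j$ with $\mathbf P(J=j)>0$, put $u_j:=-\log\mathbf P(J=j)$. By (6), we have $\mathbf P(P_ng_j\ge\mathcal E_j-\mathcal E_*)\ge e^{-u_j}$. So Lemma 2.1 gives

$$\mathcal E_j-\mathcal E_*\le D(x_j+b)\sqrt{2u_j/n}+2Ku_j/n\le(x_j+b)\,\psi(2u_j/n).$$

If $x_j>b$, then because $r\ge2$, we also have

$$\mathcal E_j-\mathcal E_*\ge x_j^r-b^r\ge x_j^{r-2}(x_j^2-b^2)\ge(x_j+b)(x_j-b)^{r-1}.$$

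Cancelling $x_j+b$ yields $x_j\le b+\psi(2u_j/n)^\alpha$, which is trivially true if $x_j\le b$. Hence $U:=u_J\ge0$ satisfies

$$x_J\le b+\psi(2U/n)^\alpha\ \text{ a.s.},\qquad\quad \mathbf Ee^U=\sum_{j:\,\mathbf P(J=j)>0}1\le p . \tag{7}$$

By Markov's inequality, $\mathbf P(U\ge\log(2p)+t)\le e^{-t}$. As $\psi$ is strictly increasing, this proves the tail bound.

For the moments, let $\ell:=1+\log p$. The function $(\log z)^\ell$ is increasing on $[p,\infty)$. It is also concave there, since its second derivative has the sign of $\ell-1-\log z$. So by Jensen's inequality,

$$\mathbf EU^\ell\le\mathbf E\big(\log(p+e^U)\big)^\ell\le\big(\log(2p)\big)^\ell ,$$

that is, $\|2U/n\|_\ell\le\Delta$. The triangle inequality and $\|\sqrt U\|_\ell\le\|U\|_\ell^{1/2}$ now give $\|\psi(2U/n)\|_\ell\le\psi(\Delta)$. Since $m\le\ell/\alpha$, we conclude from (7) that

$$\|x_J\|_m\le\|x_J\|_{\ell/\alpha}\le b+\|\psi(2U/n)\|_\ell^\alpha\le b+\psi(\Delta)^\alpha. \qquad\square$$

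### 5.3. Proof for Section 4

**Proof of Theorem 4.1.** (ii) By (5) and the triangle inequality, $d(f_j,f_*)\le C(x_j+b)$. In view of (1) and (2), Lemma 3.1 applies with $g_j=X_j$, $D=C$ and $J=\hat\jmath$. This gives the moment bound, and the choice $\tau=\mathcal E_*$ gives the tail bound.

(i) Fix $K>0$ and put

$$g_j:=2\min(X_j,K),\qquad R:=P_n(\Gamma-K)_+ .$$

We have $Pg_j\le2PX_j=0$ and $(g_j)_+^k\le(2K)^{k-2}g_j^2$ for $k\ge3$. Also $|g_j|\le2|X_j|$, so by (5),

$$(Pg_j^2)^{1/2}\le2\sigma(\gamma_j-\gamma_0)+2\sigma(\gamma_*-\gamma_0)\le2C(x_j+b).$$

Thus the $g_j$ satisfy the assumption of Lemma 3.1 with $D=2C$.

Since $g_j\ge2X_j-2(\Gamma-K)_+$, inequality (1) gives $P_ng_{\hat\jmath}\ge2(\hat{\mathcal E}-\mathcal E_*)-2R$. Define

$$J:=\begin{cases}\hat\jmath&\text{if }\hat{\mathcal E}-\mathcal E_*\ge2R,\\ *&\text{otherwise.}\end{cases}$$

Then (6) holds in both cases, in the second because $g_*=0$. In both cases we also have $\hat{\mathcal E}\le\mathcal E_J+2R$. Lemma 3.1 and the subadditivity of $z^{1/r}$ and $z^\alpha$ therefore give

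$$\|\hat{\mathcal E}^{1/r}\|_m\le b+(2C\sqrt\Delta)^\alpha+(K\Delta/b)^\alpha+2^{1/r}(\mathbf ER^q)^{1/m}, \tag{8}$$

where $q:=m/r\in[1,s)$. By Jensen's inequality for $P_n$, the bound $(y-K)^{q-1}\le y^{q-1}$ and (3),

$$\mathbf ER^q\le P(\Gamma-K)_+^q=\int_K^\infty q(y-K)^{q-1}P\,1\{\Gamma>y\}\,dy\le\frac q{s-q}M^sK^{q-s}. \tag{9}$$

As $(s-q)/m=\beta$, the last two terms of (8) add up to at most $aK^\alpha+BK^{-\beta}$, with

$$a:=(\Delta/b)^\alpha,\qquad B:=2^{\frac1{2\kappa}}\Big(\frac m{2s\kappa-m}\Big)^{\frac1m}M^{\frac sm}.$$

For $K=\big(\beta B/(\alpha a)\big)^{1/(\alpha+\beta)}$, this sum equals

$$\left[\Big(\frac\beta\alpha\Big)^{\frac\alpha{\alpha+\beta}}+\Big(\frac\alpha\beta\Big)^{\frac\beta{\alpha+\beta}}\right]a^{\frac\beta{\alpha+\beta}}B^{\frac\alpha{\alpha+\beta}},$$

which is the last term in (i). $\square$
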